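# On the best use of ratings for estimating the consensus ranking in the Mallows-Binomial model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows-Binomial model allows ratings to correct the consensus ranking that rankings alone would give. We ask how much this correction can gain if it must never do harm, measuring accuracy by the exponential rate at which the error probability falls with the number of judges. Among all estimators whose rate is nowhere below that of the Kemeny ranking, we show that one is best at every parameter value simultaneously. It requires no search over rankings, and we determine its rate exactly. Under a mild bound on the consensus parameter, the maximum likelihood estimator belongs to this class but is strictly beaten at every parameter value, and it can need 50% more judges. If consensus may be arbitrarily weak, no estimator is always as accurate as the better of the two data types used alone.

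## 1 Introduction

Judges often express their preferences twice, by ranking a collection of objects and by rating each one. The Mallows-Binomial model (Pearce & Erosheva, 2022a) treats both responses as evidence about one vector of object qualities. Ratings are Binomial, and rankings follow a Mallows (1957) distribution centered at the order of the qualities. The motivation for such a model is that two sources of evidence should identify this *consensus ranking* more reliably than one.

Pearce and Erosheva (2022a) proved that the maximum likelihood estimator (MLE) is consistent. In their study of the bootstrap, Pearce and Erosheva (2022b) observed that it separates in large samples: the qualities are estimated from the ratings alone, and the strength of consensus from the rankings alone. Any benefit of joint modeling therefore lies in the exponentially rare samples that their argument sets aside, in which at least one data type suggests the wrong order. This raises the question of how such conflicts should be resolved, and whether the likelihood resolves them well.

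The error rates for each data type alone are known. Tang (2019) found the rate of the Kemeny ranking, which is the MLE from Mallows rankings. The rate for ordering sample means is a standard calculation (Glynn & Juneja, 2004). In other models, Wang and Shah (2019) showed that even miscalibrated ratings can improve on ordinal data, and Fageot et al. (2026) gave simulations in which mixing ratings with comparisons beats either alone. We know of no earlier result on the error rate of the Mallows-Binomial MLE, or on the best rate that the model permits.

Our methods come from universal hypothesis testing (Hoeffding, 1965). Generalized likelihood ratio rules are known to be improvable in some problems (Feder & Merhav, 2002; Erez & Feder, 2003). Closest to our approach, Levitan and Merhav (2002) impose a parameter-dependent error rate under one hypothesis and optimize the rate under the other. We borrow that idea. Here, however, all $J!$ rankings are both constrained and optimized, so one would expect a gain under one ranking to force a loss under another.

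In this note, we show that no such trade-off occurs when the constraint is to match the Kemeny ranking. Section 2 gives notation and defines the estimators. Section 3 proves that one of them is uniformly best and compares it with the MLE. Section 4 discusses consequences and limitations.

## 2 Preliminaries

### 2.1 Notation

Each of $I$ judges ranks all $J\ge2$ objects and rates each on the scale $\{0,\dots,M\}$, with low ratings preferred. Let $\bar y_j\in[0,1]$ be the mean rating of object $j$ divided by $M$, and let $\hat Q$ be the empirical distribution of the rankings.

We write $j\prec k$ when $j$ is ranked before $k$, and $\pi^{jk}$ for the ranking $\pi$ with $j$ and $k$ exchanged. Kendall's distance is $d$. For a distribution $Q$ on rankings, let
$$D_Q(\tau)=\sum_\pi Q(\pi)d(\pi,\tau),\qquad N(Q)=\sum_\pi Q(\pi)\log Q(\pi),$$
and put $\bar D=D_{\hat Q}$. We use Gibbs' inequality in the two forms
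$$\mathrm{KL}(Q\|P)\ge E_Qf-\log E_Pe^f,\qquad N(Q)\ge E_Qf-\log\sum_\pi e^{f(\pi)}.$$

The divergence between Binomial distributions is
$$h(s,t)=M\Big[s\log\frac st+(1-s)\log\frac{1-s}{1-t}\Big],$$
and for vectors $h(y,p)=\sum_jh(y_j,p_j)$. Define
$$\Delta(s,t)=\min_q\{h(s,q)+h(t,q)\},$$
$$b(s,t)=\min_q\{h(q,s)+h(q,t)\}=-2M\log\big(\sqrt{st}+\sqrt{(1-s)(1-t)}\big).$$
The first minimum is attained at $q=(s+t)/2$. Thus $I\Delta(\bar y_j,\bar y_k)$ is the log-likelihood ratio against equal quality of $j$ and $k$.

### 2.2 Mallows-Binomial

The Mallows distribution is
$$P_{\tau,\theta}(\pi)=\frac{e^{-\theta d(\pi,\tau)}}{\psi(\theta)},\qquad \psi(\theta)=\prod_{j=1}^J\sum_{i=0}^{j-1}e^{-i\theta}.$$
Fix an interval $\Theta=[\theta_-,\theta_+]$ with $0\le\theta_-\le\theta_+<\infty$ and $\theta_+>0$. The parameter space $\Omega$ consists of the pairs $(p,\theta)$ in which $p\in(0,1)^J$ has distinct coordinates and $0<\theta\in\Theta$. The consensus ranking $\sigma=\pi_p$ lists the objects by increasing $p_j$. Judges are independent. Under the law $\mathbb P_{p,\theta}$ of one judge, the ranking has distribution $P_{\sigma,\theta}$, the rating of $j$ is Binomial$(M,p_j)$, and these $J+1$ responses are independent.

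Maximizing the likelihood over parameters compatible with each ranking $\tau$ gives the MLE
$$\hat\pi\in\arg\max_\tau\ \{G(\bar D(\tau))-R_\tau(\bar y)\},\tag{1}$$
where
$$G(x)=\max_{\theta\in\Theta}\{-\theta x-\log\psi(\theta)\},\qquad R_\tau(y)=\min_{q\text{ nondecreasing along }\tau}h(y,q).$$
The last minimum is attained at the least-squares isotonic regression $y^\tau$ of $y$ along $\tau$, and it is continuous in $y$. For every $q$ nondecreasing along $\tau$,
$$h(y,q)\ge R_\tau(y)+h(y^\tau,q)\tag{2}$$
(Robertson et al., 1988, Theorem 1.5.1).

The *error exponent* of an estimator $\tilde\pi$ at $(p,\theta)$ is
$$e(\tilde\pi)=\liminf_{I\to\infty}-\frac1I\log\mathbb P_{p,\theta}^{\otimes I}(\tilde\pi\ne\sigma).$$
When the limit exists, the number of judges needed for a small error probability $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/e(\tilde\pi)$. All our upper bounds on exponents also hold with $\limsup$.

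The Kemeny ranking, which minimizes $\bar D$, and the order of the mean ratings have respective exponents
$$K(\theta)=\log\cosh(\theta/2),\qquad B=B(p)=\min_{j\ne k}b(p_j,p_k).$$
The first is from Tang (2019, Theorem 3.2), and the second follows from Cramér's theorem. We call an estimator **safe** if its exponent is at least $K(\theta)$ at every point of $\Omega$.

We will use the method of types. The statistic $(\hat Q,\bar y)$ takes polynomially many values in $I$. Up to a polynomial factor, each value $(Q,y)$ has probability $e^{-I\Lambda(Q,y)}$, where
$$\Lambda(Q,y)=\mathrm{KL}(Q\|P_{\sigma,\theta})+h(y,p)$$
is continuous and convex. Hence the exponent of an estimator is at least the infimum of $\Lambda$ over values at which it errs. If it errs throughout a fixed neighborhood of $(Q,y)$ for all large $I$, its exponent is at most $\Lambda(Q,y)$.

### 2.3 Two Alternative Estimators

Let $j\prec k$ be adjacent in a ranking $\tau$, and put $\tau'=\tau^{jk}$. Define
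$$U(\pi)=\tfrac12\{d(\pi,\tau')-d(\pi,\tau)\},\qquad V(\pi)=\tfrac12\{d(\pi,\tau')+d(\pi,\tau)\}.$$
Then $U=1/2$ if $j\prec k$ in $\pi$, and $U=-1/2$ otherwise. The map $\pi\mapsto\pi^{jk}$ negates $U$ and preserves $V$. Since $d(\pi,\tau)=V-U$, it follows that
$$\sum_\pi e^{\alpha U-\beta V}=e^{K(\alpha)+\ell(\beta)},\qquad\text{where }\ \ell=\log\psi-K.\tag{3}$$
In particular, $\ell$ is convex. Put $m=-\ell'$ and, for $|u|\le1/2$,
$$H(x)=\max_{\theta\in\Theta}\{-\theta x-\ell(\theta)\},$$
$$K^*(u)=\sup_\alpha\{\alpha u-K(\alpha)\}=(\tfrac12+u)\log(1+2u)+(\tfrac12-u)\log(1-2u),$$
$$T(u,v)=H(v-u)-H(v)-K^*(u).\tag{4}$$

Our main estimator $\pi^*$ is computed as follows.

1. Let $\rho$ order the objects by mean rating, breaking ties arbitrarily.
2. If the strict pairwise majorities among the rankings do not form a complete ranking, return $\rho$. Otherwise call that ranking $\tau$.
3. For each pair $j\prec k$ adjacent in $\tau$ with $\bar y_j>\bar y_k$, compute the sample means $\bar U,\bar V$. If $\Delta(\bar y_j,\bar y_k)>T(\bar U,\bar V)$ for some such pair, return $\rho$. Otherwise return $\tau$.

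This takes $O(IJ^2)$ operations and $O(J)$ concave maximizations in one variable.

The second estimator modifies (1) by replacing $G$ with $H$ and counting every rating twice:
$$\hat\pi_2\in\arg\max_\tau\ \{H(\bar D(\tau))-2R_\tau(\bar y)\}.\tag{5}$$

## 3 Optimal Error Exponents

The optimal exponent combines a cost for misleading ratings with a cost for misleading rankings. With $r_+=\max(r,0)$, define
$$C(r)=\min\{h(y,p):\ \Delta(y_j,y_k)\le r_+\text{ for some }j\ne k\},$$
$$A_\theta(u,\beta)=K(\theta)+\theta u+K^*(u)+\big[\ell(\theta)-\ell(\beta)-\ell'(\beta)(\theta-\beta)\big],$$
$$e^*(p,\theta)=\min_{0\le u\le1/2,\ \beta\in\Theta}\Big\{A_\theta(u,\beta)+C\big(T(u,m(\beta))\big)\Big\}.\tag{6}$$
The function $C$ is nonincreasing and, by compactness, lower semicontinuous. The minimum in (6) is therefore attained.

**Theorem 1.** *For every $J\ge2$, $M\ge1$ and $\Theta$, the following hold at every point of $\Omega$.*

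*(a) $K(\theta)<e^*<K(\theta)+B$.*

*(b) $e(\pi^*)=e^*$. In particular, $\pi^*$ is safe.*

*(c) Every safe estimator has exponent at most $e^*$.*

To compare with the MLE, we assume that
$$\ell''\ge1/4\quad\text{on the interior of }\Theta.\tag{7}$$
This is automatic if $\theta$ is known. Section 3.4 shows that it also holds if $J\ge3$ and $\theta_+\le\log(4J-8)$. That bound is mild: for larger $\theta$, a single judge reproduces the entire consensus ranking with probability above $1/2$.

**Theorem 2.** *Under (7), at every point of $\Omega$,*
$$K(\theta)<e(\hat\pi)<e(\hat\pi_2)\le e(\pi^*).$$
*The posterior mode of the consensus ranking, under any fixed prior with full support in $\Omega$, also has exponent strictly below $e(\hat\pi_2)$ everywhere.*

The last theorem describes the price of safety and the size of the MLE's loss.

**Theorem 3.** *Let $\theta_-=0$.*

*(a) For every $p$, we have $e^*(p,\theta)<B(p)$ for all sufficiently small $\theta$. Hence no estimator has exponent at least $\max\{K(\theta),B(p)\}$ throughout $\Omega$.*

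*(b) Fix $M$ and $\Theta$, and let $J\to\infty$ with all qualities in a fixed compact subinterval of $(0,1)$. Write $K=K(\theta)$. If $\theta$ is fixed, then*
$$e^*=K+(\tfrac12+o(1))B,\qquad e(\hat\pi)\le K+(\tfrac13+o(1))B.$$
*If instead $\theta$ is chosen so that $B=16K$, then*
$$e^*=(21-4\sqrt5+o(1))K,\qquad e(\hat\pi)\le(8+o(1))K.$$

Since $21-4\sqrt5>12$, in the last setting the MLE needs over 50% more judges than $\pi^*$. In the limit, it also needs at least twice as many as the mean ratings, which ignore the rankings altogether.

We treat ratings and rankings separately in Sections 3.1 and 3.2, and then combine them. Throughout, objects are labeled so that $p_1<\dots<p_J$.

### 3.1 Large Deviations of the Ratings

**Lemma 1.**

*(a) For $r\ge0$, the minimum defining $C(r)$ is attained at a vector $y$ that agrees with $p$ outside two coordinates $j,j+1$ and satisfies $p_j\le y_j\le y_{j+1}\le p_{j+1}$ and $\Delta(y_j,y_{j+1})\le r$.*

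*(b) If $j<k$ and $y_j\ge y_k$, then $h(y,p)\ge B+\Delta(y_j,y_k)$.*

*(c) $C(0)=B$, and there is $c>0$ such that $C(r)\le B-c\sqrt r$ for all small $r>0$.*

*Proof.* (a) Take a minimizer with $\Delta(y_j,y_k)\le r$, where $j<k$. Project $y_j$ and $y_k$ onto $[p_j,p_{j+1}]$, and use the results as coordinates $j$ and $j+1$ of a vector otherwise equal to $p$. Both $h(s,t)$ and $\Delta(s,t)$ vanish at $s=t$ and decrease when either argument moves toward the other. Thus neither the cost nor the value of $\Delta$ has increased. If coordinate $j$ now exceeds coordinate $j+1$, lower it to equality.

(b) With $q=(y_j+y_k)/2$, direct expansion gives
$$h(y_j,p_j)+h(y_k,p_k)=\Delta(y_j,y_k)+h(q,p_j)+h(q,p_k)+\tfrac M2(y_j-y_k)(\operatorname{logit}p_k-\operatorname{logit}p_j).$$
The last term is nonnegative, and the two before it sum to at least $B$.

(c) The identity follows from the definition of $b$. Choose $j<k$ with $b(p_j,p_k)=B$. The minimizing $q$ lies strictly between $p_j$ and $p_k$. Moving $(y_j,y_k)$ from $(q,q)$ to $(q-\varepsilon,q)$ lowers the cost by an amount of order $\varepsilon$, while $\Delta=O(\varepsilon^2)$. ∎

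### 3.2 Large Deviations of the Rankings

In this subsection, $\tau$, $\tau'$, $U$, $V$ and the adjacent pair $j\prec k$ are as in Section 2.3.

**Lemma 2.** *Let $s,t\ge0$.*

*(a) If $Q$ reverses some pair of $\sigma$ with probability at least $1/2$, then $\mathrm{KL}(Q\|P_{\sigma,\theta})\ge K(\theta)$. The inequality is strict if that probability exceeds $1/2$.*

*(b) If $k\prec j$ in $\sigma$, then*
$$\log E_{P_{\sigma,\theta}}e^{sU-tV}\le K(s-\theta)-K(\theta)+\ell(\theta+t)-\ell(\theta).$$

*(c) For any two distinct rankings $\tau,\sigma$,*
$$\log\sum_\pi e^{-sd(\pi,\tau)-td(\pi,\sigma)}\le K(s-t)+\ell(s+t).$$

*Proof.* We use a standard property of Kendall's distance. If $x\prec z$ in both $\pi$ and $\nu$, then $d(\pi^{xz},\nu)\ge d(\pi,\nu)+1$, with equality when $x,z$ are adjacent in $\nu$. This has two consequences.

First, under $P_{\nu,\theta}$ and conditionally on the set $\{\pi,\pi^{xz}\}$, the pair $x,z$ is reversed with probability at most $1/(1+e^\theta)$. Equality holds if the pair is adjacent in $\nu$. The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/(1+e^\theta))$ is $K(\theta)$, so (a) follows by data processing.

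Second, let $x\prec z$ be adjacent in $\nu$, and suppose $f(\pi)\ge f(\pi^{xz})$ whenever $x\prec z$ in $\pi$. Then, for $a\ge0$,
$$\sum_\pi f(\pi)e^{-ad(\pi,\nu^{xz})}\le\sum_\pi f(\pi)e^{-ad(\pi,\nu)}.\tag{8}$$
Indeed, both sums put the same two weights on each set $\{\pi,\pi^{xz}\}$, and the right side pairs the larger weight with the larger value of $f$.

For (b), note that $V$ is constant on $\{\pi,\pi^{jk}\}$. The first consequence gives
$$E_{P_{\sigma,\theta}}e^{sU-tV}\le E_{P_{\tau',\theta}}e^{sU}\cdot E_{P_{\sigma,\theta}}e^{-tV}.$$
Take a shortest path of adjacent exchanges from $\tau'$ to $\sigma$. It never exchanges $j$ and $k$, so each step reverses the order that $\tau$ and $\tau'$ both give to some pair. Thus (8) applies at each step with $f=e^{-tV}$, and $E_{P_{\sigma,\theta}}e^{-tV}\le E_{P_{\tau',\theta}}e^{-tV}$. Equation (3) evaluates both factors.

For (c), take a shortest path from $\tau$ to $\sigma$. After its first step, the bound holds with equality by (3). Later steps cannot increase the sum, by (8) with $f=e^{-sd(\cdot,\tau)}$. ∎

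The next lemma explains the threshold $T$. For $0\le u\le1/2$ and $\beta\in\Theta$, define
$$Q_{u,\beta}(\pi)=(1+4uU(\pi))\,e^{-\beta V(\pi)-\ell(\beta)}.$$
By the symmetry used in (3), this is a probability distribution under which $U$ and $V$ have means $u$ and $m(\beta)$.

**Lemma 3.** *Let $\theta\in\Theta$, and let $Q$ satisfy $E_QU=u\ge0$ and $E_QV=v$.*

*(a) $\mathrm{KL}(Q\|P_{\tau,\theta})\ge K(\theta)-T(u,v)$.*

*(b) If $k\prec j$ in $\sigma$, there is $\beta\in\Theta$ with $\mathrm{KL}(Q\|P_{\sigma,\theta})\ge A_\theta(u,\beta)$ and $T(u,m(\beta))\ge T(u,v)$.*

*(c) For every $\beta\in\Theta$, we have $\mathrm{KL}(Q_{u,\beta}\|P_{\tau',\theta})=A_\theta(u,\beta)$, and there is $\theta'\in\Theta$ with*
$$\mathrm{KL}(Q_{u,\beta}\|P_{\tau,\theta'})=K(\theta')-T(u,m(\beta)).$$

*Proof.* (a) Gibbs' inequality and (3) give $N(Q)\ge K^*(u)+H(v)$. Also,
$$\mathrm{KL}(Q\|P_{\tau,\theta})=N(Q)+\theta(v-u)+\ell(\theta)+K(\theta)\ge N(Q)-H(v-u)+K(\theta).\tag{9}$$
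Combining the two inequalities proves (a).

(b) Choose $\beta\in[\theta,\theta_+]$ as follows. If $v\ge m(\theta)$, let $\beta=\theta$. If $m(\theta_+)<v<m(\theta)$, let $\beta$ solve $m(\beta)=v$. Otherwise let $\beta=\theta_+$. In every case, $(\beta-\theta)v\le(\beta-\theta)m(\beta)$.

Apply Gibbs' inequality and Lemma 2(b) with $t=\beta-\theta$ and $s=\theta+\alpha$, where $\alpha\ge0$:
$$\mathrm{KL}(Q\|P_{\sigma,\theta})\ge K(\theta)+\theta u+\{\alpha u-K(\alpha)\}+\ell(\theta)-\ell(\beta)-(\beta-\theta)m(\beta).$$
Since $u\ge0$, the supremum over $\alpha\ge0$ is $A_\theta(u,\beta)$.

Convexity of $H$ makes $T(u,\cdot)$ nonincreasing, which gives the inequality for $T$ in the first case. In the second case it is an equality. In the third it is again an equality, because $H$ is affine on $(-\infty,m(\theta_+)]$.

(c) Direct calculation gives $N(Q_{u,\beta})=K^*(u)+H(m(\beta))$. The first identity follows from $d(\pi,\tau')=V+U$. The second is the case of equality in (9), with $\theta'$ attaining $H(m(\beta)-u)$. ∎

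### 3.3 Uniform Optimality of $\pi^*$

We now prove Theorem 1. Write $K=K(\theta)$.

**Bounds on $e^*$.** Take $\beta=\theta$ in (6). Since $\theta$ attains $H(m(\theta))$, we have $T(u,m(\theta))\ge\theta u-K^*(u)$. For small $u>0$, Lemma 1(c) bounds the objective by $K+B-c'\sqrt u+O(u)$ with $c'>0$. Hence $e^*<K+B$.

As $A_\theta\ge K$, every minimizer in (6) has $C(T)<B$, and so $T>0$. Since $T(0,v)=0$, it also has $u>0$. Thus $e^*>K$, which proves (a).

**The estimator attains $e^*$.** We show that $\Lambda(Q,y)\ge e^*$ whenever $\pi^*$ errs. There are three cases.

*Case 1: it returns $\rho\ne\sigma$, and the strict majorities do not form $\sigma$.* Lemmas 1(b) and 2(a) give $\Lambda\ge K+B$.

*Case 2: it returns $\rho\ne\sigma$, and the strict majorities form $\tau=\sigma$.* Some pair $j\prec k$ adjacent in $\sigma$ has $y_j>y_k$ and $\Delta(y_j,y_k)>T(u,v)$, where $u=E_QU$ and $v=E_QV$. Lemmas 3(a) and 1(b) give
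$$\Lambda\ge\{K-T(u,v)\}+\{B+\Delta(y_j,y_k)\}>K+B.$$

*Case 3: it returns the majority ranking $\tau\ne\sigma$.* Some pair $j\prec k$ adjacent in $\tau$ has $p_k<p_j$. If $y_j\le y_k$, both data types fail on this pair, and $\Lambda\ge K+B$ as in Case 1. Otherwise the pair was tested in step 3, so $\Delta(y_j,y_k)\le T(u,v)$. With $\beta$ from Lemma 3(b),
$$\Lambda\ge A_\theta(u,\beta)+C(T(u,v))\ge A_\theta(u,\beta)+C(T(u,m(\beta)))\ge e^*.$$

Hence $e(\pi^*)\ge e^*$. Case 2 shows why no trade-off arises: overruling a correct majority is so unlikely that it never determines the exponent.

**No safe estimator does better.** We use the usual change of measure. Let $S$ and $P$ be laws on a finite set, with $P$ of full support. If $S^{\otimes I}(E_I)\ge1/2$ along a subsequence, then along that subsequence
$$P^{\otimes I}(E_I)\ge\exp\{-I\,\mathrm{KL}(S\|P)-o(I)\}.\tag{10}$$
This follows from the law of large numbers for the log-likelihood ratio.

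Let $(u,\beta)$ attain (6), and put $r=T(u,m(\beta))>0$. Take $y$ and $j$ from Lemma 1(a). Let $\tau$ be $\sigma$ with $j$ and $j+1$ exchanged, so that $\tau'=\sigma$. Let $S$ be the law of a judge with ranking distribution $Q_{u,\beta}$ and independent Binomial$(M,y_i)$ ratings. By Lemma 3(c),
$$\mathrm{KL}(S\|\mathbb P_{p,\theta})=e^*.$$

Take $\theta'$ from Lemma 3(c). Nonnegativity of divergence gives $K(\theta')\ge r$, so $\theta'>0$. Form $p'$ from $y$ by replacing coordinates $j$ and $j+1$ with their average. Let $P'$ have ranking distribution $P_{\tau,\theta'}$ and independent Binomial$(M,p'_i)$ ratings. Then
$$\mathrm{KL}(S\|P')=K(\theta')-r+\Delta(y_j,y_{j+1})\le K(\theta').$$
For $0<\varepsilon<1$, the mixture $S_\varepsilon=(1-\varepsilon)S+\varepsilon P'$ therefore satisfies $\mathrm{KL}(S_\varepsilon\|P')<K(\theta')$, by convexity. Since $p'\in(0,1)^J$ is nondecreasing along $\tau$, a small perturbation gives $(p'',\theta')\in\Omega$ with $\pi_{p''}=\tau$ and
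$$\mathrm{KL}(S_\varepsilon\|\mathbb P_{p'',\theta'})<K(\theta').$$

Let $\tilde\pi$ be safe. The event $\{\tilde\pi=\sigma\}$ is an error at $(p'',\theta')$, so by (10) it has $S_\varepsilon^{\otimes I}$-probability below $1/2$ for all large $I$. Applying (10) to its complement shows that the exponent of $\tilde\pi$ at $(p,\theta)$ is at most $\mathrm{KL}(S_\varepsilon\|\mathbb P_{p,\theta})$. Letting $\varepsilon\to0$ proves (c). Since $\pi^*$ is safe, (b) follows as well. ∎

### 3.4 Suboptimality of the MLE

We first verify the sufficient condition for (7). The product formula for $\psi$ gives $\ell''=\sum_{j=3}^Jw_j$, where
$$w_j(\theta)=\frac1{4\sinh^2(\theta/2)}-\frac{j^2}{4\sinh^2(j\theta/2)}$$
increases with $j$. With $x=e^{-\theta}$, we have $w_3=x(1+4x+x^2)/(1+x+x^2)^2$. This is at least $x$ for $x\le1/2$, and at least $1/4$ for $1/2\le x\le1$. Therefore
$$\ell''(\theta)\ge(J-2)\min\{e^{-\theta},1/4\},\tag{11}$$
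and (7) holds if $J\ge3$ and $\theta_+\le\log(4J-8)$. For larger $\theta$, we have $P_{\sigma,\theta}(\sigma)\ge1-(J-1)e^{-\theta}>1/2$, as claimed earlier.

**Lemma 4.** *Assume (7).*

*(a) For $x<x'$, we have $G(x)-G(x')\ge\frac12\{H(x)-H(x')\}\ge0$. The first inequality is strict if $H(x)>H(x')$.*

*(b) For every $Q$ and $\tau\ne\sigma$, we have $N(Q)\ge\frac12\{H(D_Q(\tau))+H(D_Q(\sigma))\}$.*

*Proof.* (a) The slopes $g=-G'(x)$ and $\eta=-H'(x)$ are the unique maximizers in the definitions of $G(x)$ and $H(x)$. Both are nonnegative and continuous in $x$. It suffices to show that $g>\eta/2$ whenever $\eta>0$.

This is clear if $\eta/2<\theta_-$. Otherwise $[\eta/2,\eta]\subset\Theta$, and optimality of $\eta$ gives $-x-\ell'(\eta)\ge0$. The derivative of the concave function $\theta\mapsto-\theta x-\log\psi(\theta)$ at $\eta/2$ is then at least
$$\ell'(\eta)-\ell'(\eta/2)-K'(\eta/2)\ge\eta/8-\tfrac12\tanh(\eta/4)>0.$$
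Hence $g>\eta/2$.

(b) Let $2s$ and $2t$ attain $H(D_Q(\tau))$ and $H(D_Q(\sigma))$. Gibbs' inequality and Lemma 2(c) give
$$N(Q)\ge-sD_Q(\tau)-tD_Q(\sigma)-K(s-t)-\ell(s+t).$$
By (7),
$$K(s-t)\le(s-t)^2/8\le\tfrac12\{\ell(2s)+\ell(2t)\}-\ell(s+t).$$
Substitution proves (b). ∎

*Proof of Theorem 2.* Let $F$ be either $G$ or $H/2$, corresponding to (1) or (5). Abbreviate $D_Q(\tau)$ to $D_\tau$. The estimator can err only on the compact set $\mathcal E_F$ of pairs $(Q,y)$ for which some $\tau\ne\sigma$ satisfies
$$F(D_\tau)-R_\tau(y)\ge F(D_\sigma)-R_\sigma(y).\tag{12}$$
The difference $D_\tau-D_\sigma$ is the sum of $1-2Q(\text{pair reversed relative to }\sigma)$ over the pairs on which $\tau$ and $\sigma$ differ. By Lemma 2(a), $D_\tau\le D_\sigma$ therefore implies $\mathrm{KL}(Q\|P_{\sigma,\theta})\ge K$, with strict inequality if $D_\tau<D_\sigma$. We split $\mathcal E_F$ into two parts.

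*Suppose $y$ is not strictly increasing along $\sigma$.* Then $y^\sigma$ has a tie, so (2) and Lemma 1(b) give $h(y,p)\ge R_\sigma(y)+B$. If $D_\tau\le D_\sigma$, it follows that $\Lambda\ge K+B$. If $D_\tau>D_\sigma$, then (12) and Lemma 4(a) give
$$R_\sigma(y)\ge\tfrac12\{H(D_\sigma)-H(D_\tau)\},$$
while Lemma 4(b) gives
$$\mathrm{KL}(Q\|P_{\sigma,\theta})\ge N(Q)-H(D_\sigma)+K\ge K-\tfrac12\{H(D_\sigma)-H(D_\tau)\}.$$
Again $\Lambda\ge K+B$.

*Suppose $y$ is strictly increasing along $\sigma$.* Then $R_\sigma(y)=0<R_\tau(y)$. Inequality (12) forces $D_\tau<D_\sigma$, so $\Lambda>K$.

By compactness, both estimators have exponent strictly above $K$, and both are safe. Let $\mu$ be the minimum of $\Lambda$ on $\mathcal E_{H/2}$. Theorem 1 gives
$$0<\mu\le e(\hat\pi_2)\le e^*<K+B.$$
A minimizer $(Q,y)$ must therefore lie in the second part, where
$$\tfrac12\{H(D_\tau)-H(D_\sigma)\}\ge R_\tau(y)>0=R_\sigma(y).$$
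By Lemma 4(a), inequality (12) holds *strictly* at this point with $F=G$. It remains strict if we move $(Q,y)$ slightly toward $(P_{\sigma,\theta},p)$. By convexity, the move takes $\Lambda$ below $\mu$. The MLE errs throughout a neighborhood of the new point, so $e(\hat\pi)<\mu\le e(\hat\pi_2)$.

Finally, shrink that neighborhood if necessary. By continuity, there are $\delta>0$ and a nonempty relatively open set of parameters with ranking $\tau$ whose likelihoods, throughout the neighborhood, exceed all likelihoods with ranking $\sigma$ by a factor of at least $e^{\delta I}$. This set has positive prior mass. Hence the posterior mode also errs on the neighborhood for all large $I$, and its exponent is below $\mu$. ∎

When $\theta_-=0$, Theorem 2 also holds if the MLE maximizes over all $\theta\ge0$. Doing so only increases $-G'$, which preserves Lemma 4(a).

### 3.5 Size of the Differences

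*Proof of Theorem 3.* (a) In (6), take $\beta=\varepsilon$ and $u=K'(\varepsilon)$ for small $\varepsilon>0$. Then
$$T(u,m(\varepsilon))\ge\varepsilon u-K^*(u)=K(\varepsilon).$$
By Lemma 1(c), the ratings term is at most $B-c'\varepsilon$ for some $c'>0$. As $\theta\to0$, the rankings term tends to $A_0(u,\varepsilon)=O(\varepsilon^2)$. Fixing a small $\varepsilon$ gives $e^*<B$ for all small $\theta$. An estimator with exponent at least $\max\{K,B\}$ everywhere would be safe, and would contradict Theorem 1(c).

(b) As $J\to\infty$, we have $B\to0$ by the pigeonhole principle, and $\lambda=\min_\Theta\ell''\to\infty$ by (11). We claim that, uniformly in $r$,
$$C(r)=\Phi(r)+o(B),\qquad\Phi(r)=\big(\sqrt B-\sqrt{r_+}\big)_+^2.\tag{13}$$
By monotonicity it suffices to treat $0\le r\le B$. In Lemma 1(a), only vectors of cost at most $B$ matter. For these, Pinsker's inequality gives $p_{j+1}-p_j=O(\sqrt B)$.

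On such an interval, with $\gamma=M/\{2p_j(1-p_j)\}$, we have $h(s,t)=(1+o(1))\gamma(s-t)^2$ uniformly. Both $\Delta(s,t)$ and $b(s,t)$ are then $(1+o(1))\gamma(s-t)^2/2$. After rescaling, the cost for this pair is the squared distance from $(p_j,p_{j+1})$ to a strip around the diagonal, namely
$$\big(\sqrt{b(p_j,p_{j+1})}-\sqrt r\big)_+^2+o(B).$$
Minimizing over $j$ proves (13).

Next, $K^*(u)\ge2u^2$ and $K^*(u)=2u^2+O(u^4)$. Since $e^*<K+B$, a minimizer in (6) satisfies
$$\theta u+2u^2+\lambda(\beta-\theta)^2/2\le B.$$
On this set, $|\beta-\theta|u\le B/\sqrt\lambda$. The slope $-H'$ is $1/\lambda$-Lipschitz and equals $\beta$ at $m(\beta)$. Thus $T(u,m(\beta))=\theta u-2u^2+o(B)$ uniformly on the set. The bracketed term in $A_\theta$ is nonnegative and vanishes at $\beta=\theta$, so
$$e^*=K+\min_{u\ge0}\{\theta u+2u^2+\Phi(\theta u-2u^2)\}+o(B).\tag{14}$$

For the MLE, take $u>0$ with $\theta u+2u^2=O(B)$, and put $v=m(\theta)$. The slope $-G'$ is $1/\lambda$-Lipschitz and equals $\theta$ at $v-K'(\theta)$, where $0\le K'(\theta)\le\theta/4$. Hence
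$$G(v-u)-G(v+u)=2\theta u+o(B).$$
For the two choices of $u$ below, $\theta u$ is of order $B$, so this difference is eventually positive. Choose $r\ge0$ strictly below it and within $o(B)$ of it. Take $y$ and $j$ from Lemma 1(a), and let $\tau$ exchange $j$ and $j+1$ in $\sigma$. Then $R_\sigma(y)=0$ and $R_\tau(y)\le r$, so the MLE strictly prefers $\tau$ to $\sigma$ at $(Q_{u,\theta},y)$. Therefore
$$e(\hat\pi)\le K+\theta u+2u^2+\Phi(2\theta u)+o(B).\tag{15}$$

If $\theta$ is fixed, the relevant values of $u$ are $O(B)$, and the terms $u^2$ are negligible. The minimum of $z+\Phi(z)$ over $z\ge0$ is $B/2$, which evaluates (14). Taking $\theta u=2B/9$ in (15) gives $K+B/3+o(B)$.

If $B=16K$, then $\theta\to0$ and $K\sim\theta^2/8$. Substituting $u=w\theta/4$ in (14) gives
$$\frac{e^*}K\to\min_{0\le w\le2}\Big\{(1+w)^2+\big(4-\sqrt{2w-w^2}\big)^2\Big\}.$$
This is the squared distance from $(-1,4)$ to the unit circle centered at $(1,0)$, which is $(\sqrt{20}-1)^2=21-4\sqrt5$. Taking $w=1$ in (15) gives $(8+o(1))K$. ∎

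## 4 Conclusion

If ratings must never worsen the error exponent available from rankings, there is a uniformly best way to use them. The estimator $\pi^*$ follows the pairwise majorities unless the ratings contradict an adjacent pair by more than the threshold (4). Under (7), maximum likelihood gives the ratings too little weight at every parameter value, and the posterior mode under a fixed prior is also strictly suboptimal.

These differences are invisible to first-order asymptotics. The estimators $\hat\pi$, $\hat\pi_2$ and $\pi^*$ all return $\sigma$ when $(\hat Q,\bar y)$ is near its population value, as happens with probability tending to one for both the sample and a bootstrap resample. Fitting $(p,\theta)$ along $\pi^*$ therefore gives the same limiting sampling and bootstrap distributions as the MLE, with no search over rankings in any replicate.

Our results concern exponents as the number of judges grows, with complete rankings and a correctly specified model. They do not rank the estimators in small panels. There $\hat\pi_2$, which can correct individual pairs, may be preferable to the all-or-nothing choice made by $\pi^*$. Theorem 1 holds for every bounded $\Theta$, but we have not characterized the MLE when (7) fails. Partial rankings, and dependence between a judge's ranking and ratings, remain for future work.
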